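# Limit laws for the $L_p$-error of smoothed Grenander-type estimators without smoothness assumptions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the global error of the kernel smoothed Grenander-type estimator of a bounded monotone function, in models that admit a Gaussian embedding. No smoothness is assumed, and the bandwidth may tend to zero at any rate or be equal to zero. If the smoothing bias does not dominate, the $L_1$-error is asymptotically normal if and only if the function is constant on no interval. Each interval of constancy adds an explicit non-Gaussian term to the limit. For $1<p<5/2$, and for all $p>1$ when the bandwidth is at least of order $n^{-1/3}$, the $L_p$-error on an interior interval is asymptotically normal, under conditions on the bias and the embedding, as soon as the derivative is nonzero on a subset of positive measure. As an application, we show that for an arbitrary decreasing density on the half-line, the $L_1$-error of the Grenander estimator has variance of exact order $1/n$, and is asymptotically normal if and only if the density is strictly decreasing on its support.

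**MSC subject classifications:** Primary 62G20; secondary 60F05, 62G07.

**Keywords and phrases:** central limit theorem, $L_p$ loss, Grenander estimator, smoothed Grenander-type estimator, flat pieces, Poincaré inequality.

## 1. Introduction

A decreasing density, regression function or failure rate is usually estimated by the slope of the least concave majorant of a cumulative estimator, following [11]. Convolving this slope with a kernel gives the smoothed Grenander-type estimator, see [18] and [17]. Both estimators are defined for every monotone function. The distribution of their global errors, however, is known only for a small class of functions.

Asymptotic normality of the $L_1$-error of the Grenander estimator was discovered in [12] and proved in [13]. It was extended to regression in [7], to $L_p$-errors in [15], and to a general class of models in [8]. Lopuhaä and Musta [16] treat the smoothed estimator, for bandwidths of larger order than $n^{-1/3}$. All these results require a derivative that is bounded away from zero and at least Hölder continuous, see the survey [9]. At the opposite extreme, the $L_1$-error has a non-normal limit at the uniform density [12], and pointwise limits on flat regions were found in [3]. This leaves out functions with a kink, a jump or a stationary point, and even the exponential and half-normal densities.

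For unconstrained density estimators, such conditions are known to be unnecessary. Following work on histograms [1], Giné, Mason and Zaitsev [10] proved that the $L_1$-distance between a kernel estimator and its expectation, centered at its mean, is asymptotically normal for every density. These proofs use the fact that a kernel estimator depends on the data within a prescribed distance. For isotonic estimators the range of dependence is random, and it is governed by the unknown function.

We determine when the central limit theorem holds in the isotonic case. The setting is the Gaussian embedding used in [8] and [16], with a bounded monotone function and any vanishing bandwidth, including zero.

- The $L_1$-error fluctuates at most at rate $n^{-1/2}$. Every limit law is a Gaussian term plus an explicit series indexed by the intervals of constancy. If the bias does not dominate, asymptotic normality holds if and only if there are no such intervals. In particular, it holds for strictly decreasing singular functions.
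- For $p>1$, the intervals of constancy are negligible. On an interior interval, the error is asymptotically normal whenever the derivative is nonzero on a subset of positive measure. This needs conditions on the bias and the embedding, and $p<5/2$ for bandwidths of smaller order than $n^{-1/3}$.
- If the bias is negligible and the derivative is nonzero almost everywhere outside the intervals of constancy, we compute the limiting variance. One formula covers the variances in [12], [8], [5] and [16], and the critical bandwidth $n^{-1/3}$ between them.
- For the $L_1$-error of the unsmoothed Grenander estimator of a density, no assumption other than monotonicity is needed.

In the general model we center at the mean of the error in a Gaussian model, or at a median when the limit is normal. We do not obtain the closed-form centerings that are available for smooth functions, and we do not treat the isotonized kernel estimator of [16].

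Earlier proofs approximate the estimator by a stationary process, which need not exist here. We use instead that isotonization is a contraction, so that by the Poincaré inequality a small set contributes little to the variance. Contraction properties were used to bound the fluctuations of $L_1$-errors in [6]. Here they allow us to cut the error into independent pieces. Two further estimates are needed for arbitrary monotone functions: a lower bound for the variance, and a stability bound for the slope of the concave majorant. We do not use the comparison with the kernel estimator in Theorem 4.1 of [16], which cannot hold as stated (Remark 5.2).

Section 2 contains the assumptions, and Section 3 reduces the problem to a Gaussian model. Sections 4 and 5 treat $p=1$ and $p>1$. The limiting variance is computed in Section 6, and Section 7 deals with densities. The technical lemmas are collected in Section 8.

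## 2. Assumptions and notations

Let $\Lambda_n$ be a cadlag estimator of $\Lambda(t)=\int_0^t\lambda(u)\,du$, for $t\in[0,1]$, and write $\epsilon=n^{-1/2}$. We assume the following.

**(B1)** $\lambda$ is bounded and nonincreasing. We take its right-continuous version.

**(B2)** There are $q>6$, a function $L(t)=\int_0^tL'(u)\,du$ with $L'$ measurable and bounded away from zero and infinity, and versions of $\Lambda_n$ and $B_n$ such that
$$
\sup_{t\in[0,1]}\left|\Lambda_n(t)-\Lambda(t)-\epsilon B_n(L(t))\right|=O_P(n^{-1+1/q}).
$$
Here $B_n$ is distributed as $B$, which is either a Brownian bridge on $[0,T]$ with $T\ge L(1)$, or a Brownian motion, in which case we put $T=\infty$.

By [14], (B2) holds for densities that are bounded away from zero and infinity, and for equispaced regression with i.i.d. errors having $q>6$ moments. For a Borel set $A$ we write $L(A)=\int_AL'$ and $B_A=\int_Ad(B\circ L)$.

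Let $\mathrm{CM}_IX$ be the least concave majorant of $X$ on an interval $I$, and let $\Pi_IX$ be its left-hand slope. We omit $I$ when $I=[0,1]$, and put $G_X=\mathrm{CM}X-X$. A cadlag $X$ is replaced by its upper semicontinuous version, which leaves $\Pi X$ unchanged.

The kernel $k$ is a symmetric probability density of bounded variation that vanishes outside $[-1,1]$. Let $k_b*f(t)=\int k(y)f(t-by)\,dy$, so that $k_0*f=f$. For a bandwidth $0\le b=b_n\to0$, the smoothed Grenander-type estimator is
$$
\tilde\lambda_n^{SG}(t)=k_b*\Pi\Lambda_n(t),\qquad t\in[b,1-b].
$$
We compare it with a target $\lambda_n^\circ$, which is either $\lambda$ or, as in [10], $k_b*\lambda$. Define the effective bandwidth and the normalized bias by
$$
\ell=\max(b,n^{-1/3}),\qquad g_n=(n\ell)^{1/2}(k_b*\lambda-\lambda_n^\circ).
$$
Let $\mathcal A=[b,1-b]$ if $p=1$, and let $\mathcal A$ be a fixed compact interval in $(0,1)$ if $p>1$. For a path $X$, put
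$$
e_n[X]=(n\ell)^{1/2}(k_b*\Pi X-\lambda_n^\circ),\qquad
\Phi_n[X]=\ell^{-1/2}\int_{\mathcal A}|e_n[X](t)|^p\,dt .
$$
The normalized $L_p$-error is $U_n=\Phi_n[\Lambda_n]$. For $p=1$ it equals $n^{1/2}\int_b^{1-b}|\tilde\lambda_n^{SG}-\lambda_n^\circ|$, whatever the bandwidth. For $p>1$ we need one more assumption.

**(B3)** $g_n$ is bounded in $L_{2p+1}(\mathcal A)$. Moreover, either $\liminf nb^3>0$, or $p<5/2$ and $q>6(4-p)/(5-2p)$.

Note that $g_n=0$ if $b=0$ or $\lambda_n^\circ=k_b*\lambda$. It is bounded in $L_1$ whenever $nb^3=O(1)$. It is uniformly bounded if $\lambda$ is twice continuously differentiable and $nb^5=O(1)$, as in [16].

The Gaussian model is $Y=\Lambda+\epsilon W\circ L$, where $W$ is a Brownian motion. We write $e_n=e_n[Y]$ and $\Phi_n=\Phi_n[Y]$. The part of $\Phi_n$ that comes from $A\cap\mathcal A$ is denoted by $\Phi_n(A)$. The normalizing constants are
$$
m_n=\mathbb E\Phi_n,\qquad
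\sigma_n^2=\operatorname{Var}\Phi_n-T^{-1}\operatorname{Cov}\big(\Phi_n,W(L(1))\big)^2 .
$$
Throughout, $N$ is a standard normal variable independent of $B$ and $W$. We write $\|\cdot\|_r$ for Lebesgue norms and $\|\cdot\|_{r,P}$ for norms of random variables. The positive constants $c$ and $C$ do not depend on $n$.

## 3. Reduction to the Gaussian model

**Proposition 3.1.** *Assume (B1)–(B2), and (B3) if $p>1$. Let $\Psi$ be a functional such that, almost surely, $|\Psi(W+x\,\mathrm{id})-\Psi(W)|\le C|x|$ for all real $x$. Suppose that along a subsequence*
$$
\big(\Phi_n-m_n,\,W(L(1))\big)\xrightarrow{d}\big(\Psi(W)+\sigma N,\,W(L(1))\big).
$$
*Then $U_n-m_n\xrightarrow{d}\Psi(B)+\sigma N$ along that subsequence.*

*Proof.* First let $B_n=W$ be a Brownian motion. We show that $U_n-\Phi_n=o_P(1)$. After decreasing $q$ slightly, we have $\sup|\Lambda_n-Y|\le\delta=n^{-1+1/q}$ with probability tending to one. Let $D=k_b*(\Pi\Lambda_n-\Pi Y)$, restricted to $\mathcal A$. By Lemma 8.4,
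$$
\|D\|_1=O_P(\delta n^{1/3})=o_P(n^{-1/2}),\tag{1}
$$
which settles the case $p=1$. For $p>1$ we have
$$
|U_n-\Phi_n|\le Cn^{1/2}\int_{\mathcal A}|e_n|^{p-1}|D|+C\ell^{-1/2}(n\ell)^{p/2}\int_{\mathcal A}|D|^p .\tag{2}
$$
The two majorants differ by at most $\delta$, so integration by parts gives $|D|\le C\delta/b$. If $\liminf nb^3>0$, then $n^{1/2}\delta/b\to0$, and (2) tends to zero in probability by (8) below.

It remains to consider $b\le n^{-1/3}$ and $p<5/2$. On compact subsets of $(0,1)$ both slopes are monotone and $O_P(1)$. Hence $\|D\|_\infty=O_P(1)$, and integration by parts gives $\|D\|_2^2=O_P(\delta)$. Take $s<3$ close to $3$ and let $\theta=(p-1)/s<1/2$. By (8), $\|e_n\|_s=O_P(1)$. By Hölder's inequality and (1), the first term in (2) is at most
$$
Cn^{1/2}\|e_n\|_s^{p-1}\|D\|_1^{1-2\theta}\|D\|_2^{2\theta}
=O_P\big(n^{-(1-2\theta)/6+(1-\theta)/q}\big).
$$
The exponent is negative by (B3). If $p\le2$, the second term in (2) is $O_P(n^{5/6}\delta)$, by interpolation between $\|D\|_1$ and $\|D\|_2$. If $p>2$, it is $O_P(n^{1/6+p/3}\delta)$. Both orders tend to zero.

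Now let $B_n$ be a Brownian bridge. Take an independent $\zeta_n\sim N(0,T)$, and put
$$
W_n(t)=B_n(t)+t\zeta_n/T,\qquad X_n=\Lambda_n+\epsilon\zeta_nL/T .
$$
Then $X_n$ satisfies (B2) with the Brownian motion $W_n$. The increment $\zeta_n-W_n(L(1))$ is independent of $W_n\circ L$, so the first part of the proof gives
$$
(\Phi_n[X_n]-m_n,\ \zeta_n)\xrightarrow{d}(\Psi(W)+\sigma N,\ W(T)).\tag{3}
$$
By Lemma 8.1(i), $|e_n[X_n]-e_n[\Lambda_n]|\le C\ell^{1/2}|\zeta_n|$. Therefore, on $\{|\zeta_n|\le1\}$,
$$
|\Phi_n[X_n]-U_n|\le C_n|\zeta_n|,\qquad C_n=C\int_{\mathcal A}(1+|e_n[\Lambda_n]|)^{p-1}=O_P(1).
$$
The pair $(U_n,C_n)$ is independent of $\zeta_n$. Likewise, $B=W-W(T)\,\mathrm{id}/T$ is independent of $W(T)$, and $|\Psi(B)-\Psi(W)|\le C|W(T)|$. Condition both sides of (3) on the second coordinate lying in $[-\eta,\eta]$, and test against bounded Lipschitz functions. Letting $n\to\infty$ and then $\eta\to0$ proves the claim. ∎

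## 4. The $L_1$-error

A *flat piece* is a maximal open interval $O_j=(s_j,t_j)$ on which $\lambda$ is constant. Let $\Sigma=[0,1]\setminus\bigcup_jO_j$, and define
$$
R_j(B)=2\sup_{O_j}B\circ L-B(L(s_j))-B(L(t_j)),
$$
$$
\Psi_\beta(B)=\sum_j\Big\{R_j(B)-\sqrt{8L(O_j)/\pi}\Big\}+\beta B_\Sigma .
$$
For Brownian motion the $R_j$ are independent, and $R_j$ is distributed as $L(O_j)^{1/2}\chi_3$, see [20]. The terms of the series are then centered, with variances $(3-8/\pi)L(O_j)$, so the series converges almost surely and in $L_2(P)$. Adding $x\,\mathrm{id}$ to the path changes $R_j$ by at most $|x|L(O_j)$. Hence the series also converges for the bridge, and $\Psi_\beta$ satisfies the condition of Proposition 3.1.

**Theorem 4.1.** *Assume (B1)–(B2), let $p=1$, and let $0\le b\to0$.*

*(i) Every subsequence has a further subsequence along which*
$$
U_n-m_n\xrightarrow{d}\Psi_\beta(B)+\sigma N,
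$$
*for some $\beta$ and $\sigma$ with $|\beta|\le1$ and $\sigma^2\le(1-\beta^2)L(\Sigma)$.*

*(ii) If $\lambda$ has no flat piece and $g_n$ is bounded in $L_1(\mathcal A)$, then $\sigma_n$ is bounded away from zero and infinity for large $n$, and*
$$
\sigma_n^{-1}(U_n-m_n)\xrightarrow{d}N(0,1).
$$

*(iii) If $\lambda$ has a flat piece, then no limit in (i) is normal or degenerate. Consequently, no affine normalization of $U_n$ converges to $N(0,1)$.*

*Proof.* (i) By Lemma 8.3(i), we may assume that the covariance matrix of $(\Phi_n(\Sigma),W_\Sigma)$ converges to a matrix $V$. Fix $\eta>0$, and call a flat piece long if its length exceeds $\eta$. Every interval longer than $\eta$ that avoids the long pieces meets $\Sigma$. So there is a finite partition of $[0,1]$, with nodes in $\Sigma$, into the long pieces and short cells of length at most $3\eta$. For a cell $I$ with endpoints $s<t$, let
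$$
\xi_{nI}=n^{1/2}\int_{s+b}^{t-b}|k_b*\Pi_IY-\lambda_n^\circ| .
$$

At an interior node $s$ we have $\lambda(s-r)>\lambda(s+r)$ for every small $r>0$. Lemma 8.2(iv) therefore gives $\mathbb EG_Y(s)=o(\epsilon)$. By Lemma 8.1(ii), replacing $\Pi Y$ by the concatenation of the $\Pi_IY$ changes each $\Phi_n(I)$ by $o(1)$ in mean. After this replacement, the strips of width $b$ at the ends of $I$ contribute a variance $O(b)$, by Lemma 8.3(iii). All the centered variables have bounded fourth moments, so
$$
\operatorname{Var}\big(\Phi_n(I)-\xi_{nI}\big)\to0 .\tag{4}
$$

The pairs $(\xi_{nI},W_I)$ are independent. If $I=O_j$ is long, then by dominated convergence,
$$
\xi_{nI}=\int_{s_j+b}^{t_j-b}|k_b*\Pi_I(W\circ L)|\longrightarrow\int_I|\Pi_I(W\circ L)|=R_j(W)
$$
in mean. If $I$ is short, Lemma 8.3(iii) shows that $\operatorname{Var}\xi_{nI}\le L(I)$, and that the centered pair has third absolute moment at most $C|I|^{3/2}$. These moments sum to at most $C\eta^{1/2}$. By Lindeberg's replacement argument, the characteristic function of the centered sum over the short cells is, at any fixed point, within $C\eta^{1/2}$ of the Gaussian one with the same covariance matrix.

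The union of the short cells differs from $\Sigma$ by a set whose measure vanishes as $\eta\to0$. By (4) and Lemma 8.3(i), the covariance matrix of the sum tends to $V$ as $n\to\infty$ and then $\eta\to0$. In particular, $V_{11}\le L(\Sigma)$. It follows that
$$
\big(\Phi_n-m_n,W(L(1))\big)\xrightarrow{d}\Big(\Psi_0(W)+\gamma_1,\ \sum_jW_{O_j}+\gamma_2\Big),
$$
where $(\gamma_1,\gamma_2)\sim N(0,V)$ is independent of the increments of $W\circ L$ on the flat pieces. We can take $\gamma_2=W_\Sigma$ and $\gamma_1=\beta W_\Sigma+\sigma N$, with $\beta=0$ if $L(\Sigma)=0$. Proposition 3.1 now gives (i).

(ii) Here $\Psi_\beta(B)=\beta B(L(1))$, so every limit in (i) is a centered normal law. By uniform integrability, its variance is the limit of $\sigma_n^2$ along the subsequence. The bounds on $\sigma_n$ follow from Lemmas 8.3(i) and 8.5.

(iii) Write $Z=\Psi_\beta(B)+\sigma N$ as a function of i.i.d. standard normal variables, namely $N$ and the Haar coefficients of $W$. Let $\phi_i$ be its conditional expectation given the first $i$ of them. Each $R_j$ is a convex functional, so $\phi_i$ is a limit of convex and uniformly Lipschitz functions. It is therefore convex and Lipschitz.

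Suppose that $Z\sim N(\mu,s^2)$ with $s\ge0$. Jensen's inequality gives $\mathbb Ee^{x\phi_i}\le e^{\mu x+s^2x^2/2}$. Since $\phi_i$ lies above its tangent planes, letting $x\to\infty$ shows that $|\nabla\phi_i|\le s$. Let $Z^{(r)}$ be the component of degree $r$ in the Hermite expansion of $Z$. Then
$$
\sum_{r\ge1}r\,\|Z^{(r)}\|_{2,P}^2=\lim_{i\to\infty}\mathbb E|\nabla\phi_i|^2\le s^2=\sum_{r\ge1}\|Z^{(r)}\|_{2,P}^2 .
$$
Hence $Z$ is affine in the Gaussian variables. Its conditional law, given $N$ and the values of $B\circ L$ outside $O_1$, must then be normal or degenerate. But under this conditioning $Z$ is a constant plus $2\sup_{O_1}B\circ L$, which is nondegenerate and bounded below. This is a contradiction. The last assertion follows from the convergence of types theorem. ∎

**Remark 4.2.** In (ii), $m_n$ can be replaced by a median of $U_n$. If the flat pieces have full measure, as for a step function or the decreasing Cantor function, then (i) shows that the whole sequence $U_n-m_n$ converges to $\Psi_0(B)$.

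**Remark 4.3.** With the boundary kernels of [16], the theorem also holds for the error on $[0,1]$, after the corresponding change in $m_n$. Indeed, the corrected smoothing operator is bounded on $L_1$, $L_2$ and $L_\infty$. So Proposition 3.1 still applies, and by (7) below the two boundary strips contribute a variance $O(b)$.

## 5. The $L_p$-error for $p>1$

Recall that a monotone function has a finite derivative almost everywhere.

**Theorem 5.1.** *Assume (B1)–(B3), let $p>1$, and let $0\le b\to0$. Suppose that $\lambda'\ne0$ on a subset of $\mathcal A$ of positive measure. Then $\sigma_n$ is bounded away from zero and infinity for large $n$, and*
$$
\sigma_n^{-1}(U_n-m_n)\xrightarrow{d}N(0,1).
$$

*Proof.* If $t$ lies in a flat piece, then $g_n(t)=0$ for large $n$, and Lemma 8.2(i) with a fixed $r$ shows that all moments of $e_n(t)$ tend to zero. By (8) and Lemma 8.3(i),
$$
\operatorname{Var}\Phi_n(A)\to0\quad\text{for every Borel set }A\subset\textstyle\bigcup_jO_j .\tag{5}
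$$

Split $\mathcal A$ into $M$ cells of equal length. For a cell $I_j=[s,t]$, let $(s,s')$ and $(t',t)$ be the maximal, possibly empty, initial and final intervals on which $\lambda$ is constant. Put $A_j=[s'+M^{-2},t'-M^{-2}]$, and discard the cell if this set is empty. For a retained cell, $\lambda$ is not constant on $(s,s'+M^{-2}/2)$, nor on $(t'-M^{-2}/2,t)$. By Lemma 8.2(ii), the probabilities $\pi_j$ in Lemma 8.3(ii) tend to zero.

The set $\mathcal A\setminus\bigcup_jA_j$ consists of parts of flat pieces and a set of measure at most $2/M$. Hence (5) and Lemma 8.3 give
$$
\lim_{M\to\infty}\limsup_{n\to\infty}\operatorname{Var}\Big(\Phi_n-\sum_j\Phi_{nj}\Big)=0,
$$
where $\Phi_{nj}$ depends only on the increments of $W\circ L$ in $I_j$. The third absolute central moments of the independent pairs $(\Phi_{nj},W_{I_j})$ sum to at most $C\max_j\nu_n(I_j)^{1/2}$, with $\nu_n$ as in Lemma 8.3. This tends to zero as $M\to\infty$, uniformly in $n$.

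As in the proof of Theorem 4.1, every subsequential limit of $(\Phi_n-m_n,W(L(1)))$ is therefore centered Gaussian, and the covariances converge. Apply Proposition 3.1 with $\Psi(W)=\beta W(L(1))$. The bounds on $\sigma_n$ follow from Lemmas 8.3(i) and 8.5. ∎

**Remark 5.2.** Theorem 4.1 in [16] states that, for smooth $\lambda$ and any finite measure $\mu$, the $L_p(\mu)$-distance between $\tilde\lambda_n^{SG}$ and the kernel estimator, multiplied by $n^{2/3}$, converges to $\alpha_0(\mu)\zeta$. Here $\zeta$ is the gap at zero between $W(t)-t^2$ and its concave majorant, and $\alpha_0(\mu)^p$ is linear in $\mu$. This is incompatible with the locality used above.

To see this, take Gaussian regression with $\lambda'<0$ and $\lambda''\ne0$, and let $p=1$ and $b=n^{-1/5}$. Let $\mu_1$ and $\mu_2$ be Lebesgue measure on two disjoint compact intervals in $(0,1)$. With probability tending to one, the majorant has vertices close to both intervals on either side. The two distances then agree with functions of disjoint sets of observations. Applying the statement to $\mu_1$, $\mu_2$ and $\mu_1+\mu_2$ would give $a_1\zeta_1+a_2\zeta_2\overset{d}{=}(a_1+a_2)\zeta$, with $a_i>0$ and independent copies $\zeta_i$ of $\zeta$. This is impossible, because $0<\operatorname{Var}\zeta<\infty$.

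## 6. The limiting variance

Let $W$ be a two-sided Brownian motion. For $0<a<\infty$ and $\tau\ge0$, define the stationary processes
$$
X_{a,\tau}(x)=k_\tau*\Pi_{\mathbb R}\big(W-a(\cdot)^2/2\big)(x)+ax,\qquad
X_{\infty,1}(x)=\int k(x-y)\,dW(y),
$$
and let
$$
v_p(a,\tau)=\int_{\mathbb R}\operatorname{Cov}\big(|X_{a,\tau}(0)|^p,|X_{a,\tau}(x)|^p\big)\,dx .
$$
The integral converges absolutely. For $a=\infty$ the process is $2$-dependent. For finite $a$, Lemmas 8.1(iv) and 8.2, whose proofs also apply on $\mathbb R$, show that $X_{a,\tau}(0)$ and $X_{a,\tau}(x)$ agree with independent variables with bounded moments, outside an event of probability $Ce^{-c|x|^3}$.

**Theorem 6.1.** *Assume (B1)–(B2), and let $b\to0$ with $n^{1/3}b\to\kappa\in[0,\infty]$. Put $A=\Sigma$ if $p=1$, and $A=\Sigma\cap\mathcal A$ if $p>1$. Suppose that $\lambda'\ne0$ almost everywhere on $A$ and that $g_n\to0$ in measure. Let*
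$$
s_p^2=\int_AL'(t)^p\,v_p\left(\frac{(1\vee\kappa)^{3/2}|\lambda'(t)|}{L'(t)^{1/2}},\ 1\wedge\kappa\right)dt .\tag{6}
$$

*(i) If $p=1$, then $U_n-m_n\xrightarrow{d}\Psi_0(B)+s_1N$.*

*(ii) If $p>1$ and the conditions of Theorem 5.1 hold, then $s_p>0$ and $U_n-m_n\xrightarrow{d}s_pN$.*

*Proof.* By Lemma 8.6, $\operatorname{Var}\Phi_n(A)\to s_p^2$, and the covariances of $\Phi_n(A)$ with $W_\Sigma$ and $W(L(1))$ tend to zero. For $p=1$ this identifies the matrix $V$ in the proof of Theorem 4.1, so that $\beta=0$ and $\sigma=s_1$. For $p>1$, together with (5), it shows that $\sigma_n\to s_p$. ∎

When $\kappa<\infty$, the convergence of $g_n$ is automatic, because $k_b*\lambda-\lambda=o(b)$ wherever $\lambda$ is differentiable. For $\kappa=\infty$, (6) is the variance $\sigma^2(p)$ of [16] with weight $1_A$. For $\kappa=0$, Brownian scaling gives
$$
s_p^2=v_p(1,0)\int_A|\lambda'(t)|^{2(p-1)/3}L'(t)^{(2p+1)/3}\,dt,
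$$
as in [8]. In particular, $s_1^2=\sigma_G^2L(\Sigma)$ with $\sigma_G^2=v_1(1,0)$. Comparison with [13] at a smooth density shows that $\sigma_G^2$ is Groeneboom's constant, whose reported numerical value is about $0.17$ [12].

**Remark 6.2.** Without the condition on $\lambda'$, other variances occur. Take $p=1$, $b=0$, $L'=1$ and $T=\infty$, and consider the nonincreasing functions $\lambda:[0,1]\to[0,1]$ with the $L_1$ metric. By Lemma 8.1(i), each $\sigma_n$ is continuous in $\lambda$. Moreover, $\sigma_n^2\to3-8/\pi\approx0.45$ for step functions, and $\sigma_n^2\to\sigma_G^2$ when $\lambda'<0$ almost everywhere. Both classes are dense. By Baire's theorem, a generic $\lambda$ has no flat piece and has both numbers as limit points of $\sigma_n^2$.

## 7. The Grenander estimator of a density

Let $f$ be a nonincreasing density on $(0,\infty)$, possibly unbounded or with unbounded support. Let $F$ be its distribution function, and let $\hat f_n$ be the Grenander estimator based on $n$ i.i.d. observations. We count only the flat pieces on which $f>0$, and denote their masses by $p_j$. We define $\Psi_\beta(B)$ with $L=F$ and a standard Brownian bridge $B$.

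**Theorem 7.1.** *For every nonincreasing density $f$, the error $D_n=\int_0^\infty|\hat f_n-f|$ satisfies*
$$
0<\liminf_{n\to\infty}n\operatorname{Var}D_n\le\limsup_{n\to\infty}n\operatorname{Var}D_n<\infty .
$$
*Moreover, $(D_n-\mathbb ED_n)/(\operatorname{Var}D_n)^{1/2}\xrightarrow{d}N(0,1)$ if and only if $f$ has no flat piece. If $f'\ne0$ almost everywhere on $\{f>0\}$ outside the flat pieces, then*
$$
n^{1/2}(D_n-\mathbb ED_n)\xrightarrow{d}\sigma_G\Big(1-\sum_jp_j\Big)^{1/2}N+\Psi_0(B)-\mathbb E\Psi_0(B).
$$

*Proof.* Given $\eta>0$, choose an interval $[u,v]$ of mass at least $1-\eta$, on whose interior $f$ is bounded away from zero and infinity. We can arrange that neither endpoint lies in an open interval of constancy. Fit the concave majorant of the empirical distribution function $F_n$ separately on $[0,u]$, $[u,v]$ and $[v,\infty)$. Let $D_n'$ be the $L_1$-error of the middle fit, and let $D_n''$ be the sum of the other two. By the proof of Lemma 8.1(ii),
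$$
|D_n-D_n'-D_n''|\le2G_{F_n}(u)+2G_{F_n}(v).
$$

The right-hand side is $o_P(n^{-1/2})$. To see this, use the representation of the gap in the proof of Lemma 8.2(iv), with a small fixed $r$. Chords with $x,y\ge2r$ have a drift part below a negative constant, so they can be ignored with probability tending to one. For the other chords the drift part is nonpositive. Their noise part is at most the oscillation of $F_n-F$ within distance $r^{1/2}$ of the point, plus $4r^{1/2}\sup|F_n-F|$. The claim follows from asymptotic equicontinuity of the empirical process.

Adding a point mass $1/n$ raises each fit pointwise, by a total of at most $1/n$. By the bounded differences inequality [2], the centered versions of $n^{1/2}D_n$, $n^{1/2}D_n'$ and $n^{1/2}D_n''$ are uniformly sub-Gaussian. Since $D_n''$ depends only on the observations outside $[u,v]$, the Efron–Stein inequality [2] gives $n\operatorname{Var}D_n''\le C\eta$, with an absolute constant $C$. Therefore
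$$
\limsup_{n\to\infty}n\operatorname{Var}(D_n-D_n')\le C\eta .
$$

After rescaling $[u,v]$ to $[0,1]$, the middle fit satisfies (B1)–(B2) with $T=1$, by [14]. Apply Theorem 4.1(i) to it and let $\eta\to0$. The parameters $\beta$ and $\sigma$ stay bounded, and the series defining $\Psi_\beta$ converges in $L_2(P)$. So every subsequential limit of $n^{1/2}(D_n-\mathbb ED_n)$ is the centered version of some $\Psi_\beta(B)+\sigma N$. Theorem 6.1(i) then gives the last assertion. If there is a flat piece, the proof of Theorem 4.1(iii) shows that these limits are neither normal nor degenerate.

If there is no flat piece, all the limits are normal, and it remains to exclude variance zero. Fix one admissible interval $[u_0,v_0]$, and take $[u,v]\supset[u_0,v_0]$. Split the Gaussian model for $[u,v]$ at $u_0$ and $v_0$. By (4) and independence, the lower bound of Lemma 8.5 for $[u_0,v_0]$ is also a lower bound for $[u,v]$. This bound does not depend on $\eta$, which completes the proof. ∎

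## 8. Auxiliary results and proofs

### 8.1. Basic properties

**Lemma 8.1.** *Let $X$ be continuous, let $h$ be bounded, and put $H(t)=\int_0^th$ and $\Delta=\Pi(X+H)-\Pi X$. Let $I=[s,t]$.*

*(i) $\|\Delta\|_r\le\|h\|_r$ for $r=1,2,\infty$, and $\Delta\ge0$ if $h\ge0$. The case $r=\infty$ also holds for cadlag $X$.*

*(ii) $\int_I|\Pi X-\Pi_IX|\le G_X(s)+G_X(t)$.*

*(iii) $\int_0^x\Delta=H(x)+G_{X+H}(x)-G_X(x)$.*

*(iv) Let $s<s'\le t'<t$. If $\mathrm{CM}X$ is affine on neither $[s,s']$ nor $[t',t]$, then $\Pi X=\Pi_IX$ on $[s',t']$. This condition on $X$ is open in the supremum norm.*

*Proof.* Nonnegativity and the case $r=\infty$ follow from the min–max formula
$$
\Pi X(t)=\inf_{u<t}\sup_{v\ge t}\frac{X(v)-X(u)}{v-u}.
$$
The cases $r=1,2$ are standard for isotonic regression of vectors [21]. They extend to continuous paths by polygonal approximation and Fatou's lemma.

For (ii), the function $\mathrm{CM}X-\mathrm{CM}_IX$ is nonnegative on $I$. Where it is positive, $\mathrm{CM}X$ is locally affine, so the difference is locally convex. It is therefore convex on $I$, and its variation is at most the sum of its values at the endpoints.

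Part (iii) follows from the definitions. In (iv), the majorant touches $X$ in both $(s,s')$ and $(t',t)$, and the two majorants agree between these contact points. Openness holds because $\mathrm{CM}$ is a contraction in the supremum norm. ∎

The first bound in the next lemma is of the kind used in [22].

**Lemma 8.2.** *The following bounds hold for every bounded nonincreasing $\lambda$, with constants that depend only on $k$, $m$ and the bounds on $L'$. They remain valid if $[0,1]$ is replaced by a subinterval.*

*(i) If $[t-r,t+r]\subset[0,1]$, then $\|\Pi Y(t)-\lambda(t)\|_{m,P}\le\lambda(t-r)-\lambda(t+r)+C\epsilon r^{-1/2}$.*

*(ii) If $[x-r,y+r]\subset[0,1]$ and $\lambda(x)-\lambda(y)\ge d>0$, then $\mathrm{CM}Y$ is affine on $[x-r,y+r]$ with probability at most $C\exp(-cnrd^2)$.*

*(iii) If $b>0$ and $t\in[b,1-b]$, then $\|k_b*(\Pi Y-\lambda)(t)\|_{m,P}\le C\epsilon b^{-1/2}$.*

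*(iv) If $[t-r,t+r]\not\subset[0,1]$, or if $\lambda(t-r)-\lambda(t+r)\ge\epsilon r^{-1/2}$, then $\mathbb EG_Y(t)\le C\epsilon r^{1/2}$.*

*Proof.* Write $Q=\epsilon W\circ L$. By time inversion of Brownian motion, for fixed $u$,
$$
\mathbb P\Big(\sup_{|v-u|\ge r}\frac{|Q(v)-Q(u)|}{|v-u|}\ge z\Big)\le Ce^{-cnrz^2}.
$$
By the min–max formula, the events $\{\Pi Y(t)\ge\lambda(t-r)+z\}$ and $\{\Pi Y(t)\le\lambda(t+r)-z\}$ obey the same bound. This gives (i). Applying these bounds at $x-r/2$ and $y+r/2$, with radius $r/2$ and $z=d/2$, gives (ii).

For (iii), let $\chi=\sup_u|Q(u)-Q(t)|/(b+|u-t|)$, so that $\|\chi\|_{m,P}\le C\epsilon b^{-1/2}$. The function $E=\mathrm{CM}Y-\Lambda$ satisfies $E\ge Q$, with equality at contact points, and is convex between consecutive contact points. Take $x<y$ in $[t-b,t+b]$. Let $u\le y\le v$ be the contact points nearest to $y$, and let $z=\max(x,u)$. Then, with $0/0=0$,
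$$
E(y)-E(x)\le\frac{y-z}{v-z}\{Q(v)-Q(z)\}+Q(z)-Q(x)\le10b\chi .
$$
Time reversal gives the same bound for $E(x)-E(y)$. Now integrate by parts against $k$.

For (iv), let $\bar Y(u,v)=\{Y(v)-Y(u)\}/(v-u)$. Then
$$
G_Y(t)=\sup_{x,y>0}\frac{xy}{x+y}\big\{\bar Y(t,t+y)-\bar Y(t-x,t)\big\}.
$$
Put $\rho=xy/(x+y)$. The contribution of $\Lambda$ to the expression under the supremum is nonpositive. If $x,y\ge2r$, it is at most $-\rho\epsilon/(2\sqrt r)$.

Let $\chi'=\sup_u\{|Q(u)-Q(t)|-\epsilon|u-t|/(4\sqrt r)\}$, which has mean at most $C\epsilon\sqrt r$. The contribution of $Q$ is at most $\chi'+\rho\epsilon/(2\sqrt r)$. Since $\rho\le2r$ whenever $\min(x,y)<2r$, we obtain $G_Y(t)\le\chi'+\epsilon\sqrt r$. ∎

We use the Gaussian Poincaré inequality in the following form. Let $\Psi(W)$ be integrable, and locally Lipschitz along every finite-dimensional space of Lipschitz shifts $H$. Suppose that for all such $H$,
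$$
\limsup_{x\to0}|x|^{-1}|\Psi(W+xH)-\Psi(W)|\le\Gamma(W)\|H'\|_2 .
$$
Then
$$
\operatorname{Var}\Psi\le\mathbb E\Gamma^2,\qquad\|\Psi-\mathbb E\Psi\|_{4,P}\le C\|\Gamma\|_{4,P}.\tag{7}
$$
For the finite-dimensional inequalities, see [2] and [19]. To obtain (7), condition on all but finitely many Haar coefficients of $W$, and use reverse martingale convergence.

**Lemma 8.3.** *Assume (B1)–(B2), and (B3) if $p>1$. There are measures $\nu_n$, with uniformly integrable densities that are at least one, such that the following holds.*

*(i) For every Borel set $A\subset\mathcal A$,*
$$
\operatorname{Var}\Phi_n(A)\le C\int_A\mathbb E|e_n|^{2p-2},\qquad
\|\Phi_n(A)-\mathbb E\Phi_n(A)\|_{4,P}\le C\nu_n(A)^{1/2}.
$$

*(ii) Let $I_j$ be finitely many intervals with disjoint interiors. Let $A_j\subset I_j\cap\mathcal A$ be intervals at distance at least $2\ell$ from the ends of $I_j$, and define $\Phi_{nj}$ as $\Phi_n(A_j)$ with $\Pi_{I_j}Y$ in place of $\Pi Y$. Let $\pi_j$ be the probability that $\mathrm{CM}Y$ is affine on one of the two parts of $I_j$ outside the $b$-neighborhood of $A_j$. Then $\Phi_{nj}$ satisfies the second bound in (i), and*
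$$
\operatorname{Var}\sum_j\{\Phi_n(A_j)-\Phi_{nj}\}\le C\sum_j\pi_j^{1/2}\nu_n(A_j).
$$

*(iii) For $p=1$, $\nu_n$ is Lebesgue measure. In this case (i) also holds for the concatenation of the fits on the cells of a partition, and $\operatorname{Var}\xi_{nI}\le L(I)$.*

*Proof.* We first bound the moments of $e_n$ for $p>1$. Let
$$
\omega(t)=\Big(1+\sup_r\frac{\lambda(t-r)-\lambda(t+r)}{r}\Big)^{1/3}.
$$
By the Hardy–Littlewood maximal inequality, $\omega\in L_s$ for every $s<3$. Lemma 8.2(i) with $r=n^{-1/3}\omega(t)^{-2}$ bounds the moment norms of $\Pi Y(t)-\lambda(t)$ by $Cn^{-1/3}\omega(t)$.

Put $\Omega_n=1+|g_n|$ if $\liminf nb^3>0$, and $\Omega_n=k_b*\omega+|g_n|$ otherwise. Using Lemma 8.2(iii) as well, we obtain for every $m$,
$$
\|e_n(t)\|_{m,P}\le C\,\Omega_n(t),\qquad t\in\mathcal A.\tag{8}
$$
The same bound holds on $A_j$ for the error $e_{nj}$ of the fit on $I_j$. The functions $\Omega_n$ are bounded in $L_s$ for all $s<3$, and for some $s>\max(p,2p-2)$. Set $d\nu_n=\Omega_n^{2p-2}\,dt$, which for $p=1$ is Lebesgue measure.

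By Lemma 8.1(i), a shift $H$ of $W$ changes $e_n$ by at most $C\ell^{1/2}\|H'\|_r$ in $L_r$, for $r=2$ and $r=\infty$. The same is true for a concatenation of local fits. Thus (7) applies to $\Phi_n(A)$ with $\Gamma^2=C\int_A|e_n|^{2p-2}$. Together with (8) and Minkowski's inequality, this proves (i) and its local versions. For $\xi_{nI}$, the $L_1$ contraction allows $\Gamma^2=L(I)$.

Finally, let $E_j$ be the event that defines $\pi_j$. Outside $E_j$, the difference $\Phi_n(A_j)-\Phi_{nj}$ vanishes on a neighborhood of the path, by Lemma 8.1(iv). So (7) applies to the sum with
$$
\Gamma^2=C\sum_j1_{E_j}\int_{A_j}\big(|e_n|^{2p-2}+|e_{nj}|^{2p-2}\big).
$$
The Cauchy–Schwarz inequality and (8) give (ii). ∎

### 8.2. Proofs for Section 3

As in [7] and [8], we compare slopes through the locations of maxima.

**Lemma 8.4.** *Let $n^{-1}\le\delta\le n^{-2/3}$. There is a random variable $S$ with $\mathbb ES\le C\delta n^{1/3}$, such that $\|\Pi X-\Pi Y\|_1\le S$ for every $X$ with $\sup|X-Y|\le\delta$.*

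*Proof.* Let $u_X(a)=|\{t:\Pi X(t)>a\}|$, so that $\|\Pi X-\Pi Y\|_1=\int|u_X(a)-u_Y(a)|\,da$. Put $a_0=\inf\lambda-1$ and $a_1=\sup\lambda+1$. We have
$$
\int_{a_1}^\infty u_X(a)\,da\le\sup_t\{X(t)-a_1t\}-X(0)\le2\delta+\sup_t\{\epsilon W(L(t))-t\}.
$$
The last supremum has mean $O(n^{-1})$. The same bound holds for $Y$, and the levels $a<a_0$ are handled symmetrically.

For $a\in[a_0,a_1]$, let $Z_a(t)=Y(t)-at$, and let $w(a)$ be the diameter of
$$
\mathcal N(a)=\{t:Z_a(t)\ge\max Z_a-2\delta\}.
$$
The points $u_X(a)$ and $u_Y(a)$ maximize $X(t)-at$ and $Z_a(t)$, respectively. Both therefore lie in $\mathcal N(a)$, and it suffices to bound $\int_{a_0}^{a_1}\mathbb Ew(a)\,da$.

For a dyadic cell $[x,x+r]$, let $E(x,r,a)$ be the event that $\mathcal N(a)$ meets both $[x-3r,x]$ and $[x+r,x+4r]$. Let $N_r(a)$ be the number of cells of length $r$ for which it occurs. If $2r\le w(a)<4r$, then $N_r(a)\ge1$. So for every dyadic $r_0$,
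$$
w(a)\le2r_0+\sum_{r\ge r_0}4rN_r(a),\tag{9}
$$
where the sum is over dyadic $r$. On $E(x,r,a)$,
$$
\Big|\max_{t\ge x+r}Z_a(t)-\max_{t\le x}Z_a(t)\Big|\le2\delta.\tag{10}
$$
The difference in (10) decreases in $a$ at rate at least $r$. Hence (10) holds for a set of levels of measure at most $4\delta/r$, and
$$
\int rN_r(a)\,da\le4\delta/r.\tag{11}
$$

For small $r$ we need a second bound. Write $W\circ L=W^0+\xi\varphi$, where $\xi=W_{[x,x+r]}$ and
$$
\varphi(t)=L([0,t]\cap[x,x+r])\big/L([x,x+r]).
$$
Then $W^0$ and $\xi$ are independent. Given $W^0$, (10) confines $\xi$ to an interval of length $4\delta/\epsilon$. This interval has probability at most $\eta_r=C\delta(n/r)^{1/2}$.

Suppose that $E(x,r,a)$ occurs for some value $\xi_0$ of $\xi$. The function $\varphi$ is maximal to the right of the cell and minimal to its left. So a point of $\mathcal N(a)$ on the right stays in $\mathcal N(a)$ for all $\xi\ge\xi_0$, and a point on the left stays in it for all $\xi\le\xi_0$. Thus $\mathcal N(a)$ meets $[x-3r,x+4r]$ for every value of $\xi$. It follows that
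$$
\mathbb P(E(x,r,a))\le\eta_r\,\mathbb P\big(\mathcal N(a)\text{ meets }[x-3r,x+4r]\big).
$$
Summing over the cells gives
$$
r\,\mathbb EN_r(a)\le\eta_r\{\mathbb Ew(a)+8r\}.\tag{12}
$$

Choose $r_0$ of order $n\delta^2$ such that $\sum_{r\ge r_0}4\eta_r\le1/2$. Insert (12) in (9) for $r\le n^{-1/3}$, and absorb the resulting multiple of $\mathbb Ew(a)$ into the left-hand side. For $r>n^{-1/3}$, use (11). This yields
$$
\int_{a_0}^{a_1}\mathbb Ew(a)\,da\le Cn\delta^2+C\sum_{r\le n^{-1/3}}\delta(nr)^{1/2}+C\sum_{r>n^{-1/3}}\frac\delta r\le C\delta n^{1/3}.\qquad∎
$$

### 8.3. Proofs for Sections 4 and 5

**Lemma 8.5.** *Under the conditions of Theorem 4.1(ii) or of Theorem 5.1,*
$$
\liminf_{n\to\infty}\ \inf_{\beta\in\mathbb R}\operatorname{Var}\big(\Phi_n-\beta W(L(1))\big)>0 .
$$
*Since $T\ge L(1)$, it follows that $\liminf\sigma_n>0$.*

*Proof.* Replacing $\lambda(t)$ by $-\lambda(1-t)$ and reversing the noise preserves the assumptions and changes the sign of $\beta$. So we may take $\beta\le0$.

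We use the Chapman–Robbins argument [4] with many shifts at once. Suppose that the functions $h_J\ge0$ have disjoint supports and that $n\|h_J\|_2^2$ is bounded. Let $H_J(t)=\int_0^th_J$ and $\gamma_J=\mathbb E\Phi_n[Y+H_J]-\mathbb E\Phi_n[Y]$. The likelihood ratios of $Y+H_J$ with respect to $Y$ are independent and have bounded variances. Their covariances with $\Phi_n-\beta W(L(1))$ are at least $\gamma_J$. By Bessel's inequality, it is enough to find shifts with
$$
\sum_J(\gamma_J)_+^2\ge1.\tag{13}
$$

*Construction of a shift.* Let $J=[s,t]$ have length $R\ge b$, and let $d\ge\epsilon R^{-1/2}$ satisfy $\lambda(s-4R)\ge\lambda(s)+d$. Put
$$
u=\inf\{x:\lambda(x)<\lambda(s)+d\},\qquad
h_J=\min\{d,\ \lambda(s)+d-\lambda\}\,1_{[u,t)} .
$$
Then $u\in[s-4R,s]$ and $0\le h_J\le d$, with $h_J=d$ on $[s,t)$. The function $\lambda+h_J$ is nonincreasing.

By Lemma 8.1, $\Delta=\Pi(Y+H_J)-\Pi Y$ takes values in $[0,d]$ and has integral at least $dR$. Its integral outside $[u,t]$ is at most $G_{Y+H_J}(u)+G_Y(t)$. Lemma 8.2(iv) applies to both gaps with $r=6R$. Let $\Delta_J=k_b*\Delta$ and $I=[u-b,t+b]$, and suppose that $I\subset\mathcal A$. Then
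$$
\mathbb E\int_I\Delta_J\ge dR-C\epsilon\sqrt R,\qquad
\mathbb E\int_{\mathcal A\setminus I}\Delta_J\le C\epsilon\sqrt R.\tag{14}
$$
In the rest of the proof $K$ is a large constant, and $c$ and $C$ do not depend on it.

*The case $p=1$.* Let $t_0=0$. Let $t_{i+1}$ be the smallest $t\ge t_i+b$ such that
$$
\{\lambda(t_i)-\lambda(t)\}(t-t_i)^{1/2}\ge K\epsilon,
$$
and stop at $1$ when there is none. This gives a finite partition into cells $J_i$ of lengths $R_i$. Because $\lambda$ has no flat piece, $\max_iR_i\to0$.

The cells with $R_{i-1}>4R_i$ have total length at most $1/4$. From the other cells in $[1/8,7/8]$, keep those of one parity, so that their total length is at least $1/5$ for large $n$. For a retained cell of length $R$, the construction above applies with $d=K\epsilon/(2\sqrt R)$, and $u$ lies in the preceding cell. The supports are disjoint, and $n\|h_J\|_2^2\le2K^2$.

Either $R=b$, or the minimality of $t_{i+1}$ implies that $\lambda$ varies by at most $3d$ on $(u,t)$. In the second case, apply Lemma 8.2(i) at $x\in(u,t)$ with $r=\min\{R/K,(x-u)/2,(t-x)/2\}$. Integrating over $x$ gives $\mathbb E\int_u^t|\Pi Y-\lambda|\le C\epsilon\sqrt{KR}$. Within distance $b$ of $u$ and $t$, and on all of $I$ if $R=b$, use Lemma 8.2(iii). In both cases,
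$$
\mathbb E\int_I|k_b*(\Pi Y-\lambda)|\le C\epsilon\sqrt{KR}.
$$
The same distinction shows that
$$
\rho_J:=\int_I\min\{d,|k_b*\lambda-\lambda_n^\circ|\}\le Cbd .
$$
For $y\ge0$ we have $|x+y|-|x|\ge y-2\min(y,|x|)$. Together with (14), this gives
$$
\gamma_J\ge(K/2-C\sqrt K)\sqrt R-2\sqrt n\,\rho_J .
$$

If $R\ge Kb$, then $\sqrt{nR}\,\rho_J\le CR$. The intervals $I$ have bounded overlap, so the sum of $\sqrt{nR}\,\rho_J$ over the cells with $R<Kb$ is at most $C\sqrt K\|g_n\|_1\le C\sqrt K$. Hence, for large $K$,
$$
\sum_J|J|^{1/2}\gamma_J\ge K/10-C\sqrt K\ge1 .
$$
Since $\sum_J|J|\le1$, (13) follows from the Cauchy–Schwarz inequality.

*The case $p>1$.* Choose $c_0\in(0,1)$ such that $\lambda'<-c_0$ on a subset of $\mathcal A$ of positive measure. Put $d=K(n\ell)^{-1/2}$ and $R=K\ell/c_0$. Then $c_0R\ge d$ and $nRd^2=K^3/c_0$.

Consider the grid of mesh $R$. If $\lambda'(x)<-c_0$, then for large $n$ the function $\lambda$ drops by at least $d$ across the cell that contains $x$. So for large $n$ we can select at least $c/R$ disjoint pairs of adjacent cells, with such a drop across the first cell and with $I\subset\mathcal A$. Apply the construction to the second cell $J$ of each pair.

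Let $\bar\Delta_J=(n\ell)^{1/2}\Delta_J$. For large $K$, (14) and Jensen's inequality give $\mathbb E\int_{\mathcal A}\bar\Delta_J^p\ge cK^pR$. Furthermore,
$$
|e_n+\bar\Delta_J|^p-|e_n|^p\ge2^{1-p}\bar\Delta_J^p-2|e_n|^p1\{\bar\Delta_J>0\}.\tag{15}
$$

Suppose that $\bar\Delta_J(x)>0$ and that $j\ge3$ selected pairs lie between $[x-b,x+b]$ and $[u,t]$. By Lemma 8.1(iii), one of $G_Y$ and $G_{Y+H_J}$ is positive throughout the intervening interval. The corresponding majorant is then affine on that interval. By Lemma 8.2(ii), applied to the drop in the middle pair, this has probability at most $Ce^{-cj}$. Therefore $\sum_J\mathbb P(\bar\Delta_J(x)>0)^{1/2}\le C$ for every $x$.

Summing (15) and using (8), we obtain for large $K$,
$$
\ell^{1/2}\sum_J\gamma_J\ge cK^p-C\int_{\mathcal A}\Omega_n^p\ge1 .
$$
There are at most $1/\ell$ terms, so (13) again follows from the Cauchy–Schwarz inequality. ∎

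### 8.4. Proofs for Section 6

**Lemma 8.6.** *Under the conditions of Theorem 6.1, $\operatorname{Var}\Phi_n(A)\to s_p^2$, and $\operatorname{Cov}(\Phi_n(A),W_{A'})\to0$ for every Borel set $A'\supset A$.*

*Proof.* By Lemma 8.3(i) and monotone convergence, we may assume that $A$ stays away from the ends of $\mathcal A$, and that $-1/c_0<\lambda'<-c_0$ on $A$ for some $c_0>0$. Passing to a subsequence, we may also assume that for almost every $t$, $g_n(t+\ell\,\cdot)\to0$ locally in measure, and locally in $L_{2p}$ if $p>1$.

Fix a large $M$, and take the grid of cells $I_j$ of length $M^2\ell$. Let $A_j$ be $I_j$ without two margins of length $M\ell$. Call a cell good if at least half of it lies in $A$, and $\lambda$ drops by at least $c_0M\ell/3$ across the middle third of each margin. By differentiability and Lebesgue's density theorem, the union of the good cells differs from $A$ by a set of measure $o(1)$.

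For a good cell, Lemma 8.2(ii) gives $\pi_j\le Ce^{-cM^3}$. The margins have total length at most $2/M$. Apply Lemma 8.3(ii) to the family of good cells and to each single cell, and use the independence of the $\Phi_{nj}$. Up to errors that vanish as $n\to\infty$ and then $M\to\infty$, the variance and the covariance in the lemma equal
$$
\sum_{j\ \mathrm{good}}\operatorname{Var}\Phi_n(A_j)\qquad\text{and}\qquad
\sum_{j\ \mathrm{good}}\operatorname{Cov}\big(\Phi_n(A_j),W_{I_j}\big).\tag{16}
$$

Fix a point $t\in A$ at which $\lambda$ and $L$ are differentiable, and let $s=s_n$ be the left end of its cell $I_j$. Let $X=L'(t)^{1/2}X_{a,\tau}$, where $(a,\tau)$ is the argument of $v_p$ in (6). We claim that $(e_n-g_n)(s+\ell\,\cdot)$ converges in distribution to $X$, locally in $L_p$ and jointly with the rescaled noise.

If $\kappa<\infty$, the process
$$
x\mapsto(n/\ell)^{1/2}\{Y(s+\ell x)-Y(s)-\lambda(s)\ell x\}
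$$
converges, uniformly on compact sets, to $L'(t)^{1/2}\{W(x)-ax^2/2\}$ in distribution. The concave majorants on any fixed window then converge uniformly, and their slopes converge in $L_p$ on interior intervals. By Lemmas 8.1(iv) and 8.2(ii), the fit on a large window agrees with the global fit on a given compact set with probability close to one. This holds both for large $n$ and in the limit, which proves the claim.

If $\kappa=\infty$, Lemma 8.2(iv) with $r=\eta b$, for arbitrary $\eta>0$, gives $\mathbb EG_Y(u)=o(\epsilon\sqrt b)$, uniformly for $|u-t|\le Cb$. After integration by parts, the contribution of the gap to $e_n$ therefore tends to zero in mean. By Lemma 8.2(iii), the same holds for all moments. The remaining term is the smoothed noise, which converges to $X$.

The bias can be ignored in this limit. For $p=1$, use $\big||z+g|-|g|-|z|\big|\le2\min(|z|,|g|)$. For almost every $t$, the ratio $\nu_n(I_j)/|I_j|$ stays bounded, by Lebesgue's differentiation theorem. Lemma 8.3(i) then bounds the fourth moments, and we obtain
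$$
\frac{\operatorname{Var}\Phi_n(A_j)}{|I_j|}\to\frac1{M^2}\operatorname{Var}\int_M^{M^2-M}|X|^p,
$$
$$
\frac{\operatorname{Cov}(\Phi_n(A_j),W_{I_j})}{|I_j|}\to\frac{L'(t)^{1/2}}{M^2}\operatorname{Cov}\Big(\int_M^{M^2-M}|X|^p,\ W(M^2)-W(0)\Big).
$$
The last covariance is zero. Indeed, time reversal about $M^2/2$ preserves the law of the noise and the value of the integral, and changes the sign of the increment.

As functions of $t$, both ratios are bounded by $C\nu_n(I_j)/|I_j|$, so they are uniformly integrable. Integrating over $t$ gives the limits of the two sums in (16). As $M\to\infty$, the first limit tends to $s_p^2$, by the definition of $v_p$. ∎
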